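# Sampling Whole Bases: A Short Proof of Karger's Matroid Sampling Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karger showed that random sampling scales the number of disjoint bases in a matroid. Let a matroid of positive rank have $m\ge 2$ elements and packing number $k$, and let $0<\epsilon\le 1$. If each element is kept independently with probability $p\ge 18(\ln m)/(k\epsilon^2)$, then with high probability the packing number of the sample lies between $(1-\epsilon)pk$ and $(1+\epsilon)pk$. We give a short proof, with the same constant and with failure probability at most $2m^{-3}$.

The largest violation of Edmonds' packing condition is a supermodular function of the sample. Its expectation therefore does not decrease if we fix $k$ disjoint bases and toss one coin per basis in place of one per element. After this change, the number of those bases in the sample is binomial. The proof counts no quotients and constructs no bases.

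## 1 Introduction

A random sample is easy to analyze when the objects of interest are kept or lost whole. If each of $k$ objects survives independently with probability $p$, then about $pk$ survive. It is harder when the sample breaks the objects apart, so that new ones must be assembled from the pieces.

Matroid bases are of the second kind: a basis of size $r$ survives intact with probability only $p^r$. We show that, for a suitable measure of progress, keeping or losing each basis whole is nevertheless the worst case. The easy analysis then suffices.

### 1.1 Basis Packing

The *packing number* $P(M)$ of a matroid $M$ is the largest number of pairwise disjoint bases in it. The main theorem of Karger [Kar98, Theorem 4.1], stated in the abstract and again as Theorem 3.1 below, says that sampling at a sufficiently high rate $p$ multiplies this number by about $p$. It underlies his sampling algorithms for packing bases and spanning trees.

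The difficulty lies in the lower bound. Edmonds' Theorem characterizes the sets containing $\ell$ disjoint bases by exponentially many inequalities, and the sample must satisfy them all. We treat the largest violation of these inequalities as a single random variable. In Section 2 we check that it is supermodular. In Section 3 we bound its expectation by sampling whole bases, and apply Markov's inequality.

Apart from basic properties of matroid rank, we quote only Edmonds' Theorem and the Chernoff bound. Both of Karger's proofs of the two-sided theorem use these as well.

### 1.2 Related work

Karger's first proof [Kar98, Section 4.2] counts the small *quotients* (complements of closed sets) by a random contraction algorithm. It then sums Chernoff bounds over all quotients and compares the quotients of the sample with those of the matroid. His second proof [Kar98, Appendix A] builds the sampled bases in phases. It tracks four doubly indexed families of sets, maintains an invariant on their sizes, and solves a two-parameter recurrence.

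We need neither the count nor the construction. From the second proof we take the idea of visiting $k$ fixed bases in turn and comparing with a binomial variable. Our upper bound is Karger's argument from a single sparse quotient.

Quanrud [Qua24, Theorem 7.1] gave another analysis, which also treats covering and matroid union. It recovers Karger's packing results without the contraction algorithm, and its author describes it as arguably simpler. As we recall it, that analysis still takes a union bound over closed sets. Ours has no union bound over sets.

Our ingredients are known. The function in Section 2 is $\ell r$ minus the rank function of the $\ell$-fold matroid union [NW67], and its supermodularity is standard. Lemma 3.2 is a sampling inequality of Feige, Mirrokni and Vondrák [FMV11]. We prove both facts in full. Călinescu, Chekuri and Vondrák [CCV09] used submodularity to show that a sample contains one basis, even in a polymatroid.

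The closest precedent for Lemma 3.3 is the work of Chekuri, Song and Zhang [CSZ24] on the expected rank of a random set in the $\ell$-fold union. They show that its correlation gap is no worse than $1-\ell^\ell e^{-\ell}/\ell!$, the value for uniform matroids of rank $\ell$. We need an additive estimate of the same kind, strong enough to make the expected shortfall much less than one element. Our contribution is to observe that whole-basis sampling supplies this estimate at once, and hence proves Karger's theorem.

### 1.3 Preliminaries and Definitions

We write $x^+=\max(x,0)$. For a set $A$, the random subset $A(p)$ keeps each element independently with probability $p$.

#### 1.3.1 The Chernoff Bound

**Lemma 1.1 (Chernoff [Che52]).** *If $Y$ is a binomial random variable with mean $\mu$ and $0<\delta\le1$, then*

$$\Pr[Y\le(1-\delta)\mu]\le e^{-\delta^2\mu/2}\qquad\text{and}\qquad \Pr[Y\ge(1+\delta)\mu]\le e^{-\delta^2\mu/3}.$$

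#### 1.3.2 Matroids

Throughout, $M$ is a matroid with $m$ elements, rank $r\ge1$ and packing number $k$. Thus $k\ge1$ and $kr\le m$. We also write $M$ for the ground set. The rank function is submodular:

$$\operatorname{rk}(A\cup A')+\operatorname{rk}(A\cap A')\le \operatorname{rk}A+\operatorname{rk}A'.$$

A set function is *supermodular* if it satisfies the reverse inequality.

**Definition 1.2.** For $S\subseteq M$, let $b(S)$ be the largest number of disjoint bases *of $M$* contained in $S$.

If $b(S)\ge1$, then $S$ spans $M$, and $b(S)$ equals the packing number $P(S)$ of the restriction to $S$.

## 2 A Deficiency Formulation

**Theorem 2.1 (Edmonds [Edm65]).** *For $S\subseteq M$ and an integer $j\ge0$, we have $b(S)\ge j$ if and only if*

$$|S-A|\ \ge\ j\,(r-\operatorname{rk}A)\qquad\text{for every }A\subseteq S.$$

The usual statement has $S=M$. For $j\ge 1$, either side of the equivalence forces $S$ to span $M$ (on the right, take $A=S$). So this version is the usual one applied to the restriction to $S$.

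**Definition 2.2.** For an integer $\ell\ge1$, the *deficiency* of $S\subseteq M$ is

$$D_\ell(S)=\max_{A\subseteq S}\ \bigl[\ell\,(r-\operatorname{rk}A)-|S-A|\bigr].$$

**Lemma 2.3.** *The deficiency has the following properties.*

1. *$D_\ell(S)\ge0$, and $D_\ell(S)\ge1$ if $b(S)<\ell$.*
2. *$D_\ell(S)\le r\,(\ell-b(S))^+$.*
3. *$D_\ell$ is supermodular.*

*Proof.* For (1), take $A=S$ for the first claim, and use Theorem 2.1 with $j=\ell$ for the second.

For (2), Theorem 2.1 with $j=b(S)$ bounds each term of the maximum by $(\ell-b(S))(r-\operatorname{rk}A)$.

For (3), let $A$ and $A'$ attain the maxima for $S$ and $S'$. Use $A\cup A'$ as a candidate for $S\cup S'$, and $A\cap A'$ as a candidate for $S\cap S'$. Since $|S-A|=|S|-|A|$, the sum of the two cardinality terms is unchanged. The sum of the two ranks does not increase. Hence $D_\ell(S\cup S')+D_\ell(S\cap S')\ge D_\ell(S)+D_\ell(S')$. ∎

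## 3 Sampling for Packing

**Theorem 3.1 (Karger).** *Let $M$ have $m\ge2$ elements, positive rank and packing number $k$. Let $0<\epsilon\le1$ and $18(\ln m)/(k\epsilon^2)\le p\le1$. Then with probability at least*

$$1-2e^{-\epsilon^2pk/6}\ \ge\ 1-2m^{-3},$$

*the sample $M(p)$ spans $M$ and*

$$(1-\epsilon)pk\ \le\ P(M(p))\ \le\ (1+\epsilon)pk.$$

For any $d\ge3$, replacing $18$ by $6d$ makes the failure probability at most $2m^{-d}$. This is the meaning of "with high probability" in [Kar98].

### 3.1 Proof of Theorem 3.1

We first compare two ways of sampling one block of elements.

**Lemma 3.2 ([FMV11]).** *If $D$ is supermodular and $S$ and $B$ are disjoint, then*

$$\mathbb E\,D(S\cup B(p))\ \le\ (1-p)\,D(S)+p\,D(S\cup B).$$

*Proof.* Write $B=\{e_1,\dots,e_n\}$ and $S_i=S\cup\{e_1,\dots,e_i\}$. Add the sampled elements to $S$ in order. If $e_i$ is sampled, it is added to a subset of $S_{i-1}$, so by supermodularity the resulting increment of $D$ is at most $D(S_i)-D(S_{i-1})$. Therefore

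$$\mathbb E\,D(S\cup B(p))-D(S)\ \le\ \sum_{i=1}^n p\,\bigl[D(S_i)-D(S_{i-1})\bigr]\ =\ p\,\bigl[D(S\cup B)-D(S)\bigr].\qquad∎$$

From now on, $X$ is a binomial random variable with $k$ trials and success probability $p$.

**Lemma 3.3.** *For every integer $\ell\ge1$, we have $\mathbb E\,D_\ell(M(p))\le r\,\mathbb E(\ell-X)^+$.*

*Proof.* Fix disjoint bases $B_1,\dots,B_k$. For $i=1,\dots,k$ in turn, replace the separate coins of the elements of $B_i$ by a single independent coin, which keeps all of $B_i$ with probability $p$ and otherwise keeps none of it. Conditioning on the part $S$ of the sample outside $B_i$, we see from Lemma 3.2 that this step does not decrease the expectation of the supermodular function $D_\ell$.

After the last step, the sample contains a binomial number $X$ of the bases $B_i$ in their entirety. By Lemma 2.3(2), its deficiency is at most $r(\ell-X)^+$. ∎

The lower bound follows immediately.

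**Lemma 3.4.** *For $0<\epsilon\le1$, we have $\Pr[b(M(p))\le(1-\epsilon)pk]\le m\,e^{-\epsilon^2pk/2}$.*

*Proof.* Let $\ell$ be the least integer greater than $(1-\epsilon)pk$. Then $1\le\ell\le k$, so $r\ell\le m$. Using Lemma 2.3(1) with Markov's inequality, then Lemma 3.3, and then the Chernoff bound,

$$\Pr[b(M(p))<\ell]\ \le\ \mathbb E\,D_\ell(M(p))\ \le\ r\ell\,\Pr[X<\ell]\ \le\ m\,e^{-\epsilon^2pk/2}.\qquad∎$$

For the upper bound it is enough to watch one set.

**Lemma 3.5.** *If $0<\epsilon\le1$ and $\epsilon k\ge8$, then $\Pr[b(M(p))>(1+\epsilon)pk]\le e^{-\epsilon^2pk/6}$.*

*Proof.* Since $M$ does not have $k+1$ disjoint bases, Theorem 2.1 gives a set $Q=M-A$ with $|Q|<(k+1)c$, where $c=r-\operatorname{rk}A$. In particular $c\ge1$. Every basis has at least $c$ elements in $Q$. Hence $|Q|\ge k$, and $Y=|Q\cap M(p)|$ is at least $c\,b(M(p))$.

The assumption $\epsilon k\ge8$ gives $(1+\epsilon)k\ge(1+\tfrac34\epsilon)(k+1)$. So $b(M(p))>(1+\epsilon)pk$ implies

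$$Y\ >\ (1+\tfrac34\epsilon)\,p\,(k+1)c\ \ge\ (1+\tfrac34\epsilon)\,\mathbb EY.$$

Since $\mathbb EY\ge pk$, the Chernoff bound shows that this has probability at most $e^{-3\epsilon^2pk/16}\le e^{-\epsilon^2pk/6}$. ∎

*Proof of Theorem 3.1.* Put $t=\epsilon^2pk$, so that $t\ge18\ln m$. Then $\epsilon k\ge t\ge18\ln2>8$, and both lemmas apply. Except with probability

$$me^{-t/2}+e^{-t/6}\ \le\ 2e^{-t/6}\ \le\ 2m^{-3},$$

we have $(1-\epsilon)pk<b(M(p))\le(1+\epsilon)pk$. In that case $b(M(p))\ge1$, so the sample spans $M$ and $P(M(p))=b(M(p))$. ∎

*Remark.* Lemma 3.3 is an equality when $M$ is the direct sum of $r$ parallel classes of size $k$. There $D_\ell(S)$ is the sum of $(\ell-|S\cap C|)^+$ over the classes $C$.

### 3.2 Rank Bounds and Capacitated Matroids

The proof of the theorem is complete. Karger's appendix also gives a lower tail bound that depends on $r$ in place of $m$. We recover its exponential form by using Lemma 3.3 for all $\ell$ together.

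**Theorem 3.6.** *For $0\le p\le1$ and $0<\epsilon\le1$,*

$$\Pr[b(M(p))\le(1-\epsilon)pk]\ \le\ r\,e^{-\epsilon^2pk/2}.$$

*Proof.* We first show that $D_\ell(S)\ge(\ell-b(S))^+$. We may assume that $j=b(S)+1$ is at most $\ell$. By Theorem 2.1, some $A\subseteq S$ has $j(r-\operatorname{rk}A)-|S-A|\ge1$. This forces $r-\operatorname{rk}A\ge1$, so raising $j$ to $\ell$ adds at least $\ell-j$ to the left side. Thus $D_\ell(S)\ge 1+\ell-j=\ell-b(S)$.

Write $Z=b(M(p))$. Lemma 3.3 now gives

$$\mathbb E(\ell-Z)^+\le r\,\mathbb E(\ell-X)^+\qquad\text{for every integer }\ell\ge1.\tag{1}$$

Taking $\ell=1$ gives $\Pr[Z=0]\le r(1-p)^k\le re^{-pk}$, which settles the case $\epsilon=1$. Otherwise put $z=1-\epsilon$. For every integer $x\ge0$,

$$z^x=(1-z)^2\sum_{\ell\ge1}z^{\ell-1}(\ell-x)^+ .$$

Summing (1) with these nonnegative weights yields

$$\mathbb E z^Z\le r\,\mathbb Ez^X=r(1-\epsilon p)^k\le re^{-\epsilon pk}.$$

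By Markov's inequality and the estimate $(1-\epsilon)\ln(1-\epsilon)\ge-\epsilon+\epsilon^2/2$,

$$\Pr[Z\le(1-\epsilon)pk]\ \le\ r\,e^{-\epsilon pk}(1-\epsilon)^{-(1-\epsilon)pk}\ \le\ r\,e^{-\epsilon^2pk/2}.\qquad∎$$

**Corollary 3.7.** *Theorem 3.1 remains true when $m$ is replaced, in both the sampling rate and the failure probability, by any number $n\ge\max(r,2)$.*

*Proof.* Use Theorem 3.6 in place of Lemma 3.4. ∎

In particular, suppose the elements have positive integer capacities, represented by parallel copies that are sampled independently. Copies do not raise the rank, so $n$ may be taken to be the number of distinct elements, provided there are at least two. This is [Kar98, Corollary 4.11].

## 4 Conclusion

The lower bound in Karger's theorem reduces to one comparison: sampling the elements of disjoint bases separately leaves no more expected deficiency than sampling the bases whole.

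This proves the theorem in full. It does not reprove two auxiliary results of the original proofs, namely the simultaneous concentration of all quotient sizes [Kar98, Lemma 4.6] and the exact binomial form of the tail bound [Kar98, Theorem A.7]. It would be interesting to know whether the first of these has an equally short proof by supermodularity.
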